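# Wiring the Hubs of Vertex-Labeled Multigraphs with Power-Law Degree Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fosdick, Larremore, Nishimura and Ugander found that vertex-labeled and stub-labeled configuration models give very different null distributions for the degree assortativity of a collaboration network. We ask whether such a gap persists in large networks, and what structure produces it. We study uniformly random vertex-labeled multigraphs on $n$ vertices, with or without self-loops, whose degrees follow a power law with exponent $2<\tau<3$. Call a vertex a hub if its degree is much larger than $\sqrt n$ and its rank by degree tends to infinity. We prove that the multiplicities among any fixed number of hubs of comparable degree are asymptotically independent exponentials, with means proportional to $1/(k_i^{-\tau}+k_j^{-\tau})$ in place of $k_ik_j$. We draw three consequences. A hub of degree $k$ has mean neighbor degree asymptotic to $k/(2\cos(\pi/\tau))$. Large multiplicities, in an explicit range, follow a power law with tail exponent $2(\tau-1)/\tau$. Finally, the null assortativity, which tends to zero under stub matching, stays positive and does not concentrate: every subsequential limit law is an atomless distribution on $(0,1)$. For $\tau>3$ it tends to zero.

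## 1 Introduction

A vertex-labeled configuration model gives equal probability to every adjacency matrix with a prescribed degree sequence. Fosdick, Larremore, Nishimura and Ugander [8] argued that for most multigraph data this is the appropriate null model, even though the stub-labeled model generated by stub matching is the usual default. Their first case study shows what is at stake. For a network of co-authorships, stub-labeled null models make the observed degree assortativity look very large. The vertex-labeled null models are themselves assortative, and they weaken or reverse that conclusion [8, Section 5.1].

Those null distributions were obtained by simulation for one network. In this paper we determine how the vertex-labeled models connect their high-degree vertices when the degrees have a power-law tail. The answer is explicit, and it shows that for tails of infinite variance the disagreement between the two labelings does not fade with size.

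### 1.1 Basic definitions

Vertices are numbered by rank, so that $k_1\ge\dots\ge k_n\ge1$ and $\sum_i k_i=2M$. For $i\ne j$, the entry $A_{ij}$ is the number of edges joining $i$ and $j$, and $A_{ii}$ is twice the number of self-loops at $i$. Unless we mention stub matching, $A$ is uniform over one of two vertex-labeled spaces with these degrees: the *multigraphs*, which have no self-loops, or the *loopy multigraphs*, which may have them. All results hold in both spaces.

**Definition 1 (Power-law degrees).** Let $\tau>2$, $\alpha=\tau-1$ and $b>0$. A family of degree sequences indexed by $n$ is *power-law with exponent $\tau$* if

1. $C_0^{-1}(n/j)^{1/\alpha}\le k_j\le C_0(n/j)^{1/\alpha}$ for all $j\le n$ and some constant $C_0$, and
2. $k_j\sim(bn/j)^{1/\alpha}$ whenever $j\to\infty$ and $j/n\to0$.

Such sequences have $M=\Theta(n)$ and $k_1=o(n)$, so both spaces are nonempty for large $n$. Sorted independent samples of a positive integer variable with tail $\mathbb P(D>x)\sim bx^{-\alpha}$, corrected for parity, satisfy the definition almost surely with a random $C_0$. To see this, represent the order statistics by partial sums of exponentials.

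**Definition 2 (Hub).** For $2<\tau<3$, a *hub* is a sequence of ranks $L=L_n\to\infty$ with $k_L/\sqrt n\to\infty$. Equivalently, $L\to\infty$ and $L=o(n^{(3-\tau)/2})$. Its *multiplicity scale* is $m=k_L/L$.

Since $Lk_L\le 2M$, we have $m\ge k_L^2/2M\to\infty$. We will use the constants

$$\sigma=\frac{\tau-1}{\tau},\qquad \beta=\frac1\sigma=1+\frac1\alpha,\qquad \kappa=\frac{\pi\sigma}{\sin\pi\sigma}=\int_0^\infty\frac{dy}{1+y^\beta}.$$

For $2<\tau<3$ we have $1<\alpha<2$ and $1/2<\sigma<2/3$. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

### 1.2 A brief history of hubs in null models

*Simple graphs and stub matching.* Park and Newman [15] explained how forbidding multiedges makes networks disassortative. For the erased configuration model and related simple graph models with $2<\tau<3$, Stegehuis [18] proved that the mean neighbor degree of high-degree vertices decays like $k^{\tau-3}$. Van der Hofstad and Litvak [10] showed that the assortativity coefficient is asymptotically nonnegative under heavy tails, and that in specially constructed examples it has a random limit.

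*Contingency tables.* The bipartite analogue of a vertex-labeled multigraph is a contingency table. Barvinok [3] compared uniform tables with matrices of independent geometric entries of maximum entropy. Chatterjee, Diaconis and Sly [4] found exponential entries in uniform doubly stochastic matrices. Dittmer, Lyu and Pak [6] proved a phase transition for margins taking two values. Lyu and Mukherjee [14] developed a general limit theory for *tame* margins, whose maximum entropy table has entries bounded above and below. Power-law margins are not tame, because the mean entries between hubs diverge.

*Uniform multigraphs.* Greenhill and McKay [9] enumerated these spaces asymptotically when $k_1=o(M^{1/3})$, a range that contains no hubs. The closest work to ours is that of Chodrow [5]. He estimates the expected adjacency matrix by numerically solving a nonlinear system, with error bounds that depend on regularity constants conjectured to be small. In physics, the version with degrees fixed only in expectation follows Bose–Einstein statistics [7], and Zhang and Garlaschelli [19] studied condensation in it for core–periphery sequences. These works suggest entries with rates of the additive form $\varepsilon_i+\varepsilon_j$. We prove that this form holds among the hubs of a power-law sequence under exact degree constraints, and we compute the rates.

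### 1.3 Comparing the two labelings

Take power-law degrees with $2<\tau<3$. We compare the vertex-labeled models with stub matching through three questions.

**Question 1: How many edges join two hubs?** Stub matching gives the mean $k_ik_j/(2M-1)$, which is essentially the null term in modularity. For distinct hubs of comparable degree in a vertex-labeled space, $A_{ij}$ is asymptotically exponential with mean

$$\mathbb E A_{ij}\sim\frac{1}{\kappa\, b\, n\,\big(k_i^{-\tau}+k_j^{-\tau}\big)}\tag{1}$$

(Theorem 1). This exceeds the stub matching value by a factor of order $(n/i)^{1-1/\alpha}$. It also leads to a power law for large multiplicities (Theorem 3).

**Question 2: Who are the neighbors of a hub?** Under stub matching, the expected mean neighbor degree is asymptotically the same at every vertex. In a vertex-labeled space, let $K$ be the degree at the far end of a random edge of a hub of degree $k$. Then $K^\tau/(K^\tau+k^\tau)$ is asymptotically $\mathrm{Beta}(1/\tau,1-1/\tau)$, and the mean neighbor degree is asymptotic to $k/(2\cos(\pi/\tau))$ (Theorem 2). This is larger than $k$ itself.

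**Question 3: Does the null assortativity vanish?** Under stub matching it does. In a vertex-labeled space it remains positive and random. For $\tau>3$, by contrast, it vanishes under both labelings (Theorem 4).

**Organization.** Section 2 proves bounds that hold for every degree sequence. Section 3 uses them to construct and identify the limit of the multiplicities between hubs. Section 4 gives three applications, whose statements can be read without Sections 2 and 3.

## 2 Bounds for arbitrary degree sequences

Fix one of the two spaces. For $d\in\mathbb Z^n$, let $N(d)$ be the number of its members with degree vector $d$, so that $N(d)=0$ if $d$ has a negative entry. Let $\mathbf e_i$ be the $i$th unit vector. A *pattern* $u$ is the adjacency matrix of a graph on the same vertices that obeys the same rule on self-loops, and $\deg u$ is its degree vector. Our first lemma is elementary, and a form of it appears in [5].

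**Lemma 1.** *For every pattern $u$ and every $d$,*

$$\mathbb P(A\ge u)=\frac{N(k-\deg u)}{N(k)},\qquad N(d-\deg u)\le N(d).$$

*If $\deg u=\deg u'$, then $A\mapsto A-u+u'$ is a bijection from $\{A\ge u\}$ to $\{A\ge u'\}$.*

*Proof.* Adding $u$ is a bijection from the graphs with degrees $d-\deg u$ to the graphs with degrees $d$ that contain $u$. All three claims follow. ∎

The next lemma says that evening out two degrees cannot shrink the space. Its analogue for contingency tables is well known; see [2].

**Lemma 2.** *If $d_i+d_j$ and all other coordinates are fixed, then $N(d)$ is a nonincreasing function of $|d_i-d_j|$. Consequently, if a pattern $u$ uses vertex $i$ but not vertex $i'$, and $k_{i'}\ge k_i$, then replacing $i$ by $i'$ in $u$ does not decrease $\mathbb P(A\ge u)$.*

*Proof.* Group the graphs according to three pieces of data: the entries involving neither $i$ nor $j$, the sums $h_l=A_{il}+A_{jl}$ for $l\notin\{i,j\}$, and the number $T$ of edges with both ends in $\{i,j\}$. These data determine $d_i+d_j$ and all other degrees. Within a group, the generating polynomial of $d_i$ is

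$$P_T(z)\prod_l(1+z+\dots+z^{h_l}).$$

Without self-loops, $P_T(z)=z^T$. With self-loops, $P_T(z)=\sum_{a=0}^{2T}\big(\lfloor\min(a,2T-a)/2\rfloor+1\big)z^a$.

Every factor has nonnegative, symmetric and unimodal coefficients, so the product does too [17, Proposition 1]. Its center is $(d_i+d_j)/2$. Summing over groups proves the first claim.

For the second, let $t$ be the degree of $i$ in $u$. Apply the first claim to the pairs $(k_i-t,k_{i'})$ and $(k_i,k_{i'}-t)$, and use Lemma 1. ∎

We now bound multiplicities. Vertex 1 must be treated separately, since without self-loops it may be forced to be the center of a star.

**Lemma 3.** *Let $i\ge2$, and let $\tilde k_i$ be the number of distinct neighbors of $i$ other than itself. For every $j\ge3$, including $j=i$,*

$$\mathbb E\lfloor A_{ij}/4\rfloor^2\le\frac{k_j^2}{(j-1)(j-2)}.$$

*Moreover, $\mathbb E\tilde k_i\le\sqrt{2M}+2$.*

*Proof.* If $d_1\ge d_i$ and $t\ge0$, then Lemmas 2 and 1, in that order, give

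$$N(d-2t\mathbf e_i)\le N(d-t\mathbf e_1-t\mathbf e_i)\le N(d).\tag{2}$$

Let $l,l'<j$ be distinct. For $i\ne j$, apply (2) once and Lemma 2 twice:

$$\begin{aligned}N(k-4t\mathbf e_i-4t\mathbf e_j)&\le N(k-4t\mathbf e_j)\\&\le N(k-t\mathbf e_l-3t\mathbf e_j)\\&\le N(k-t\mathbf e_l-t\mathbf e_{l'}-2t\mathbf e_j).\end{aligned}$$

By Lemma 1, $\mathbb P(A_{ij}\ge4t)\le\mathbb P(A_{lj}\ge t,\ A_{l'j}\ge t)$. The same bound holds for $i=j$: it is trivial without self-loops, and with them we start the chain at its second term.

Hence $\mathbb E\lfloor A_{ij}/4\rfloor^2\le\mathbb E[A_{lj}A_{l'j}]$. Averaging over ordered pairs $(l,l')$ and using $\sum_lA_{lj}=k_j$ proves the first bound.

For the second, let $Z$ count the neighbors of $i$ outside $\{1,i\}$. Summing over ordered pairs of distinct $v,v'\notin\{1,i\}$ and using (2),

$$\mathbb E[Z(Z-1)]=\sum_{v,v'}\frac{N(k-2\mathbf e_i-\mathbf e_v-\mathbf e_{v'})}{N(k)}\le\sum_{v,v'}\mathbb P(A_{vv'}\ge1)\le2M.$$

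Jensen's inequality gives $\mathbb EZ\le\sqrt{2M}+1$, and $\tilde k_i\le Z+1$. ∎

A vertex other than the first therefore has only $O(\sqrt M)$ distinct neighbors on average, however large its degree. The rest of its degree must go into multiedges or self-loops.

For power-law degrees we record two consequences, using $A_{ij}\le4\lfloor A_{ij}/4\rfloor+3\cdot\mathbf 1\{A_{ij}\ge1\}$. For $i\ge2$ and $J\ge2$,

$$\mathbb E\sum_{j>J}A_{ij}\le C(n/J)^{1/\alpha}+C\sqrt n.\tag{3}$$

If $L$ is a hub and $\delta>0$ is fixed, then for large $n$,

$$\mathbb EA_{ij}^2\le C_\delta\, m^2\qquad(i\ge2,\ j\ge\delta L).\tag{4}$$

## 3 Multiplicities between hubs

Throughout this section the degrees are power-law with $2<\tau<3$, and $L$ is a hub. We sample vertices of rank comparable to $L$ and pass to a limiting array. We then establish three facts:

1. the array retains the degree constraints;
2. double edge swaps force its entries to be exponential with additive rates;
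3. only one choice of rates satisfies the constraints.

### 3.1 Sampling hubs

Let $\xi_1,\xi_2,\dots$ be independent standard exponentials, independent of $A$. Put

$$I_p=\lceil\xi_pL\rceil,\qquad X^{(n)}_{pq}=A_{I_pI_q}/m\quad(p\ne q),$$

where entries with an index above $n$ are zero. Any fixed number of the $I_p$ are distinct with probability tending to one, and by (4) each entry is tight.

Pass to a subsequence along which $(\xi,X^{(n)})$ converges in distribution, in the product topology, to a limit $(\xi,X)$. The law of this limit is invariant under relabeling the indices. For a finite index set $B$, let $\mathcal F_B$ be generated by all the $\xi_p$ and all the $X_{pq}$ with $\{p,q\}\not\subseteq B$. Let

$$S_{pq}(t)=\mathbb P(X_{pq}>t\mid\mathcal F_{\{p,q\}})$$

be a right-continuous regular version. The following is a standard step in the theory of exchangeable arrays [1, 12].

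**Lemma 4.** *Given $\mathcal F_B$, the entries $X_{pq}$ with $p,q\in B$ are independent and have survival functions $S_{pq}$.*

*Proof.* Fix $p,q\in B$. Let $\mathcal G$ be generated by the restriction of $(\xi,X)$ to the indices $\{p,q\}\cup B^c$, with $X_{pq}$ omitted. Then $\mathcal G\subseteq\mathcal F_B\subseteq\mathcal F_{\{p,q\}}$.

Relabel $\{p,q\}\cup B^c$ by a bijection onto $\mathbb N$ that fixes $p$ and $q$. This shows that $\mathbb P(X_{pq}>t\mid\mathcal G)$ and $S_{pq}(t)$ have the same $L^2$ norm. The first is a projection of the second, so they are equal.

Thus the law of $X_{pq}$, given $\mathcal F_B$ and all other entries within $B$, is $\mathcal F_B$-measurable. This is the claim. ∎

Next we show that no degree is lost in the limit. Define

$$\phi_\delta(x)=e^x\,\mathbf 1\{\delta\le x\le1/\delta\},\qquad T_{Q,\delta}=\frac1Q\sum_{q=2}^{Q+1}\phi_\delta(\xi_q)X_{1q}.$$

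**Lemma 5.** *For every $\theta>0$,*

$$\lim_{\delta\to0}\limsup_{Q\to\infty}\mathbb P\big(|T_{Q,\delta}-\xi_1^{-1/\alpha}|>\theta\big)=0.$$

*In particular, almost surely every index $p$ has $X_{pq}>0$ for infinitely many $q$.*

*Proof.* Fix $0<\delta<\eta<1$ and work on the event $\mathcal E=\{\eta<\xi_1<1/\eta\}$. Consider the corresponding average for $X^{(n)}$. Given $A$ and $\xi_1$, its summands are independent with common mean

$$\frac1m\int_\delta^{1/\delta}A_{I_1,\lceil xL\rceil}\,dx.$$

By (4), the average differs from this mean by at most $C_\delta Q^{-1/2}$ in $L^2$ on $\mathcal E$. The same integral over $(0,\infty)$ equals $k_{I_1}/k_L$, which tends to $\xi_1^{-1/\alpha}$ uniformly on $\mathcal E$.

We bound the expectations of the omitted parts on $\mathcal E$.

- The range $x>1/\delta$ contributes at most $C\delta^{1/\alpha}+o(1)$, by (3) and $\sqrt n=o(k_L)$.
- The range $1/L<x<\delta$ contributes at most $C_\eta\delta$, by (4).
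- The range $x\le1/L$ corresponds to vertex 1. Since $\mathbb P(I_1=i)\le1/L$ for all $i$, it contributes at most $k_1/(Lk_L)=O(L^{1/\alpha-1})=o(1)$.

Fatou's lemma now gives

$$\mathbb E\big[|T_{Q,\delta}-\xi_1^{-1/\alpha}|;\mathcal E\big]\le C_\delta Q^{-1/2}+C_\eta\delta^{1/\alpha}.$$

Let $Q\to\infty$, then $\delta\to0$, then $\eta\to0$.

On the event that only finitely many $X_{1q}$ are positive, $T_{Q,\delta}\to0$ as $Q\to\infty$ for each $\delta$. That event is therefore null, and exchangeability gives the same for every $p$. ∎

### 3.2 Double edge swaps force exponential entries

The next lemma is in the spirit of Lauritzen's description of exchangeable binary matrices whose laws depend only on their margins [13].

**Lemma 6.** *There are random numbers $\varepsilon_p\in(0,\infty)$, with $(\xi_p,\varepsilon_p)_{p\ge1}$ exchangeable, such that almost surely $S_{pq}(t)=e^{-(\varepsilon_p+\varepsilon_q)t}$ for all $p\ne q$ and $t\ge0$.*

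*Proof.* Let $B=\{p,q,p',q'\}$ consist of four distinct indices. We claim that almost surely, for all $a,t>0$,

$$S_{pq}(t)S_{p'q'}(t)=S_{pp'}(t)S_{qq'}(t),\tag{5}$$

$$S_{pq}(a+t)S_{p'q'}(t)=S_{pq}(a)S_{pp'}(t)S_{qq'}(t).\tag{6}$$

Each identity compares two patterns with equal degrees. For (6), put $\bar a=\lceil am\rceil$ and $\bar t=\lceil tm\rceil$. The first pattern has $\bar a+\bar t$ edges on $I_pI_q$ and $\bar t$ edges on $I_{p'}I_{q'}$. The second has $\bar a$ edges on $I_pI_q$ and $\bar t$ edges on each of $I_pI_{p'}$ and $I_qI_{q'}$. For (5), omit the $\bar a$ edges from both.

The bijection of Lemma 1 changes no entry outside these four vertices. Let $\Phi$ be a bounded continuous function of finitely many generators of $\mathcal F_B$, evaluated on the $n$th array. The expectations of $\Phi$ on the two containment events then agree up to $o(1)$.

Pass to the limit, taking $a$, $t$ and $a+t$ outside the atoms of $X_{12}$. A monotone class argument and Lemma 4 give (5) and (6) on a countable dense set of pairs $(a,t)$. Right continuity extends them to all pairs.

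Substituting (5) into (6) gives

$$S_{p'q'}(t)\big[S_{pq}(a+t)-S_{pq}(a)S_{pq}(t)\big]=0.$$

Almost surely, $X_{p'q'}>0$ implies $S_{p'q'}(0)>0$. By Lemma 5 we may therefore choose $p',q'$ with $S_{p'q'}(t)>0$ for all small $t$. Then $S_{pq}(a+t)=S_{pq}(a)S_{pq}(t)$ for all $a>0$ and all small $t>0$. Since $S_{pq}$ is monotone and tends to zero, $S_{pq}(t)=e^{-\lambda_{pq}t}$ for $t>0$, with $\lambda_{pq}\in(0,\infty]$.

Identity (5) now reads

$$\lambda_{pq}+\lambda_{p'q'}=\lambda_{pp'}+\lambda_{qq'}.$$

By Lemma 5 we can choose $p',q'$ to make the right side finite, so every $\lambda_{pq}$ is finite. The same identity shows that

$$\varepsilon_p=\tfrac12(\lambda_{pq}+\lambda_{pq'}-\lambda_{qq'})$$

does not depend on $q$ and $q'$. It follows that $\lambda_{pq}=\varepsilon_p+\varepsilon_q$.

The sequence $(\xi_p,\varepsilon_p)$ inherits exchangeability. At most one $\varepsilon_p$ is nonpositive, because all the $\lambda_{pq}$ are positive. By exchangeability, almost surely none is. ∎

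The degree constraints translate into an equation for the rates.

**Lemma 7.** *Almost surely there is a continuous increasing function $H:(0,\infty)\to(0,\infty)$ such that $\xi_p=H(\varepsilon_p)$ for all $p$, and*

$$\int_0^\infty\frac{H(u)}{(z+u)^2}\,du=H(z)^{-1/\alpha}\qquad\text{for all }z>0.\tag{7}$$

*Proof.* By de Finetti's theorem, the pairs $(\xi_p,\varepsilon_p)$ are conditionally independent with a common random law $\Pi$. Its first marginal is standard exponential. Define

$$\nu(du)=\int_x e^x\,\Pi(dx,du),\qquad G(z)=\int\frac{\nu(du)}{z+u}.$$

Given $\mathcal F_{\{1,\dots,Q+1\}}$, with $Q\ge2$, the variable $T_{Q,\delta}$ has mean $Q^{-1}\sum_q\phi_\delta(\xi_q)/(\varepsilon_1+\varepsilon_q)$. Its conditional variance is at most $e^{2/\delta}/(Q\varepsilon_1^2)$. By the law of large numbers, $T_{Q,\delta}$ converges in probability to

$$\int\frac{\phi_\delta(x)}{\varepsilon_1+u}\,\Pi(dx,du).$$

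As $\delta\to0$ this increases to $G(\varepsilon_1)$. Lemma 5 gives $G(\varepsilon_1)=\xi_1^{-1/\alpha}$ almost surely.

So $G$ is finite at one point, and hence is finite, positive, continuous and strictly decreasing on $(0,\infty)$. Set $H=G^{-\alpha}$. Then $x=H(u)$ for $\Pi$-almost every $(x,u)$, and therefore

$$\nu((0,z])=\int e^x\,\mathbf 1\{x\le H(z)\}\,\Pi(dx,du)=H(z).$$

By Tonelli's theorem, the left side of (7) equals $G(z)$. ∎

### 3.3 Solving for the rates

Equation (7) does not assume that $H$ is a power function, and we must exclude other solutions, such as ones that oscillate in $\log z$. Comparing suprema of ratios loses a factor $\alpha>1$, so we use an energy estimate.

**Lemma 8.** *For $1<\alpha<2$, the only positive continuous nondecreasing solution of (7) is $H_0(z)=(z/\kappa)^\sigma$.*

*Proof.* We have $\int_0^\infty u^\sigma(z+u)^{-2}du=\kappa z^{\sigma-1}$ and $\sigma/\alpha=1-\sigma$, so $H_0$ is a solution.

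For any solution $H$, restricting the integral to $u\ge z$ gives $H(z)^{-1/\alpha}\ge H(z)/(2z)$. Hence $H(z)\le(2z)^\sigma$.

Put $D=H-H_0$. Subtract the two equations and apply the mean value theorem to $h\mapsto h^{-1/\alpha}$. The intermediate value $h$ satisfies $h^{-1-1/\alpha}\ge1/(2z)$, so

$$z\int_0^\infty\frac{D(u)}{(z+u)^2}\,du=-\gamma(z)D(z),\qquad\gamma(z)\ge\frac1{2\alpha}>\frac14.$$

The function $g(s)=e^{-\sigma s}D(e^s)$ is bounded. In terms of $g$ the equation becomes

$$(\rho*g)(s)=-\gamma(e^s)g(s),\qquad\rho(v)=\frac{e^{-\sigma v}}{4\cosh^2(v/2)}.\tag{8}$$

The Fourier transform of $\rho$ is $\hat\rho(\omega)=\pi y/\sin\pi y$ with $y=\sigma+i\omega$. Thus

$$\operatorname{Re}\hat\rho(\omega)=\pi\,\frac{\sigma\sin(\pi\sigma)\cosh(\pi\omega)+\omega\cos(\pi\sigma)\sinh(\pi\omega)}{\sin^2(\pi\sigma)+\sinh^2(\pi\omega)}.$$

Since $1/2<\sigma<2/3$, we have $\sigma\sin\pi\sigma>2/5$ and $|\cos\pi\sigma|<1/2$. The numerator is therefore at least $(2/5-|\omega|/2)\sinh(\pi|\omega|)$, which is nonnegative for $|\omega|\le4/5$. For $|\omega|>4/5$,

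$$\operatorname{Re}\hat\rho(\omega)\ge-\frac{\pi(|\omega|-4/5)}{2\sinh(\pi|\omega|)}\ge-\frac1{2\cosh(4\pi/5)}>-\frac1{12}.$$

By Plancherel's theorem, $\langle f,\rho*f\rangle\ge-\frac1{12}\|f\|_2^2$ for every real $f\in L^2(\mathbb R)$.

We apply this to $g_\eta(s)=e^{-\eta|s|}g(s)$. Write

$$e^{-\eta|s|}(\rho*g)(s)=(\rho*g_\eta)(s)+R_\eta(s).$$

Then $|R_\eta|$ is at most the convolution of $|g_\eta|$ with $\rho(v)(e^{\eta|v|}-1)$. The integral of this kernel tends to zero with $\eta$, because $\rho$ decays exponentially in both directions. For small $\eta>0$, Young's inequality gives $\|R_\eta\|_2\le\frac1{12}\|g_\eta\|_2$.

Multiplying (8) by $e^{-2\eta|s|}g(s)$ and integrating yields

$$-\tfrac14\|g_\eta\|_2^2\ \ge\ \langle g_\eta,\rho*g_\eta+R_\eta\rangle\ \ge\ -\tfrac16\|g_\eta\|_2^2.$$

Hence $g=0$. ∎

Combining these lemmas identifies the limit, and monotonicity transfers it from sampled vertices to specified ones.

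**Theorem 1.** *Let the degrees be power-law with $2<\tau<3$, and let $L$ be a hub with scale $m=k_L/L$. Fix $h$, and let $i_1,\dots,i_h$ be distinct vertices with $i_p/L\to x_p\in(0,\infty)$. In either vertex-labeled space, the variables $A_{i_pi_q}/m$, $p<q$, converge jointly in distribution to independent exponentials with rates*

$$\kappa\,(x_p^\beta+x_q^\beta).$$

*Their means converge as well, and (1) holds for each pair.*

*Proof.* Lemmas 7 and 8 give $\varepsilon_p=\kappa\xi_p^\beta$. By Lemmas 4 and 6, given $\xi$ the entries $X_{pq}$ are independent exponentials with rates $\kappa(\xi_p^\beta+\xi_q^\beta)$. This law does not depend on the subsequence, so the whole sequence $(\xi,X^{(n)})$ converges to it.

Fix $t_{pq}\ge0$. For a tuple $\mathbf j$ of distinct vertices, let

$$F_n(\mathbf j)=\mathbb P\big(A_{j_pj_q}\ge t_{pq}m\text{ for all }p<q\big).$$

Condition on $\xi_p\in(x_p-2\delta,x_p-\delta)$ for all $p\le h$, with $\delta$ small. With probability tending to one, $I_p<i_p$ for all $p$ and the $2h$ vertices $I_p,i_p$ are distinct. Replacing one vertex at a time, Lemma 2 gives $F_n(\mathbf i)\le F_n(\mathbf I)$. Letting $n\to\infty$ and then $\delta\to0$,

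$$\limsup_nF_n(\mathbf i)\le\exp\Big(-\kappa\sum_{p<q}t_{pq}(x_p^\beta+x_q^\beta)\Big).$$

Conditioning instead on $\xi_p\in(x_p+\delta,x_p+2\delta)$ gives the matching lower bound.

The means converge by (4). Finally, Definition 1 gives $x_p^\beta/m\sim bn\,k_{i_p}^{-\tau}$, which yields (1). ∎

## 4 Applications

We now compute three quantities that one might compare with data: the degrees of a hub's neighbors, the distribution of large multiplicities, and the degree assortativity.

### 4.1 Neighbor degrees of a hub

The mean neighbor degree of vertex $i$, counting multiplicity, is $k_{nn}(i)=k_i^{-1}\sum_jA_{ij}k_j$.

**Theorem 2.** *Let the degrees be power-law with $2<\tau<3$, and let $L$ be a hub. Given $A$, let $K$ be the degree of the vertex at the other end of a uniformly chosen stub of $L$. In either vertex-labeled space, the conditional law of $K^\tau/(K^\tau+k_L^\tau)$ converges weakly, in probability, to $\mathrm{Beta}(1/\tau,1-1/\tau)$. Moreover,*

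$$\frac{k_{nn}(L)}{k_L}\longrightarrow\frac1{2\cos(\pi/\tau)}\qquad\text{in probability.}$$

*Proof.* We first show that for $0<a<a'<\infty$,

$$\frac1{k_L}\sum_{aL<j\le a'L}A_{Lj}\longrightarrow\int_a^{a'}\frac{dy}{\kappa(1+y^\beta)}\qquad\text{in probability.}\tag{9}$$

The left side is $L^{-1}\sum_jA_{Lj}/m$. Truncate each $A_{Lj}/m$ at a constant $R$. By (4), this changes the sum by $O(1/R)$ in $L^1$. For the truncated sum, Theorem 1 with $h=2$ and $h=3$ and bounded convergence show that the mean converges and the variance tends to zero. Letting $R\to\infty$ proves (9).

The integrand in (9) is a probability density on $(0,\infty)$. So the rank of the chosen neighbor, divided by $L$, converges in conditional law to a variable $Y$ with this density, and $K/k_L$ converges to $Y^{-1/\alpha}$. As $\tau/\alpha=\beta$, the ratio in the theorem converges to $1/(1+Y^\beta)$. A change of variables shows that its density is proportional to $z^{-\sigma}(1-z)^{\sigma-1}$, which is the stated Beta law.

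For the mean, we control the extreme ranks in $k_L^{-2}\sum_jA_{Lj}k_j$. The ranks $j>a'L$ contribute at most $C(a')^{-1/\alpha}$. By (4), the ranks $2\le j\le aL$ contribute in expectation at most

$$Cm\,k_L^{-2}\sum_{j\le aL}k_j\le Ca^{1-1/\alpha}.$$

It remains to treat vertex 1. The rank $J=\lfloor L^{1/4}\rfloor$ is also a hub. Its scale $k_J/J$ is much larger than $k_L$, because $\beta/4<1/2<1/\alpha$. By Theorem 1, with probability tending to one, $A_{J,2J}\ge k_L\ge A_{1L}$.

By Lemma 1, $\min(A_{1L},A_{J,2J})$ has the same law as $\min(A_{1J},A_{2J,L})$, whose mean is $O(m)$ by (4). Thus $A_{1L}=O_p(m)$. The contribution of vertex 1 is $O_p(k_1/(Lk_L))=o_p(1)$.

Letting $a\to0$ and $a'\to\infty$, the limit of $k_{nn}(L)/k_L$ is

$$\int_0^\infty\frac{y^{-1/\alpha}\,dy}{\kappa(1+y^\beta)}=\frac{\sin(\pi/\tau)}{\sin(2\pi/\tau)}=\frac1{2\cos(\pi/\tau)}.\qquad∎$$

For example, at $\tau=5/2$ the constant is the golden ratio. Neighbor degree that grows linearly with degree is usually read as strong assortative mixing. Among these hubs it is produced by the degree sequence alone.

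### 4.2 The tail of the edge multiplicities

Heavy-tailed edge weights may likewise be a consequence of the null model.

**Theorem 3.** *Let the degrees be power-law with $2<\tau<3$. Suppose $t/n^{(\tau-2)/2}\to\infty$ and $t=o(n^{1/(\tau-1)})$. In either vertex-labeled space, the number of pairs $i<j$ with $A_{ij}\ge t$ is*

$$(1+o_p(1))\,\tfrac12\,\Gamma(1+\sigma)^2\,(bn)^{2/\tau}\,(\kappa t)^{-2(\tau-1)/\tau}.$$

*Proof.* Put $L=\lceil(bn)^{1/\tau}t^{-\sigma}\rceil$. The conditions on $t$ make $L$ a hub, and $m\sim t$.

Count first the pairs with both ranks in $[\delta^2L,L/\delta]$. By Theorem 1 with $h=2$ and $h=4$, the mean of this count divided by $L^2$ converges and its variance tends to zero. The limit is

$$\frac12\Big(\int_{\delta^2}^{1/\delta}e^{-\kappa x^\beta}dx\Big)^2.$$

The remaining pairs fall into three classes.

- There are at most $\delta L^2$ pairs with $i<\delta^2L$ and $j\le L/\delta$.
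- For $2\le i<j$ and $j>L/\delta$, use that $A_{ij}\ge t$ implies $\lfloor A_{ij}/4\rfloor\ge t/8$ once $t\ge8$. Lemma 3 gives $\mathbb P(A_{ij}\ge t)\le C(L/j)^{2\beta}$. These probabilities sum to at most $C\delta^{2\beta-2}L^2$.
- At most $k_1/t=O(L^\beta)=o(L^2)$ pairs containing vertex 1 have multiplicity at least $t$.

Let $\delta\to0$ and use $\int_0^\infty e^{-\kappa x^\beta}dx=\Gamma(1+\sigma)\kappa^{-\sigma}$. ∎

### 4.3 Degree assortativity

With $K_a=\sum_ik_i^a$, the degree assortativity [16] of a graph that is not regular is

$$r=\frac{\sum_{i,j}A_{ij}k_ik_j-K_2^2/K_1}{K_3-K_2^2/K_1}.$$

We first recall by a routine calculation why $r$ vanishes under stub matching. Give each stub the degree of its vertex, standardized over the $2M$ stubs to values $y_a$ with mean zero and variance one. Then $r$ is the average of $y_ay_{a'}$ over the $M$ matched pairs. Over ordered quadruples of distinct stubs, the sum of the products of the four values is $3(2M)^2-6\sum_ay_a^4\le12M^2$. Hence, for $M\ge2$,

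$$\mathbb E_{\rm stub}\,r^2\le\frac2M+\frac{12M^2}{2M(2M-1)(2M-2)(2M-3)}=O(1/M).\tag{10}$$

The next lemma transfers this to the vertex-labeled spaces when the tail is light. We use Janson's theorem [11]: if $M\to\infty$ and $K_2=O(M)$, then the probability that stub matching gives a simple graph is bounded away from zero.

**Lemma 9.** *Suppose $M\to\infty$, $K_2=O(M)$ and $k_1=o(\sqrt M)$. Events whose probability tends to zero under stub matching also have probability tending to zero in both vertex-labeled spaces.*

*Proof.* Write $\ell_i=A_{ii}/2$. By [8, Section 4], the vertex-labeled law is the stub matching law reweighted by

$$W=\prod_{i<j}A_{ij}!\prod_i2^{\ell_i}\ell_i!,$$

and restricted to graphs without self-loops if these are forbidden. By Janson's theorem, the normalizing constant is bounded below.

Let $U$ be the number of edges that are self-loops or belong to a multiedge. Then $W\le2^UU!$. We show that $\mathbb E_{\rm stub}[2^UW]=O(1)$.

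Let $u$ be a pattern with $|u|$ edges and no off-diagonal entry equal to 1. Order and orient its edges, and let $Z_u$ count the ways to assign them to distinct matched stub pairs with the correct endpoints. When $u$ consists of all self-loops and multiedges of $A$, we have $Z_u=W$ and $|u|=U$. For $|u|\le M$,

$$\mathbb E_{\rm stub}Z_u\le\frac{\prod_ik_i^{(\deg u)_i}}{(2M-1)(2M-3)\cdots(2M-2|u|+1)}\le\Big(\frac eM\Big)^{|u|}\prod_ik_i^{(\deg u)_i},$$

and $Z_u=0$ for $|u|>M$. Put $z_{ij}=2ek_ik_j/M$, which is uniformly $o(1)$. Summing over $u$,

$$\mathbb E_{\rm stub}[2^UW]\le\prod_{i<j}\Big(1+\sum_{t\ge2}z_{ij}^t\Big)\prod_i\Big(1+\sum_{t\ge1}z_{ii}^t\Big)=O(1),$$

because $K_2=O(M)$. Splitting according to whether $U\le y$, every event $\mathcal A$ has vertex-labeled probability at most $C\big(2^yy!\,\mathbb P_{\rm stub}(\mathcal A)+2^{-y}\big)$, for each integer $y\ge1$. The claim follows. ∎

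**Theorem 4.** *Let the degrees be power-law with exponent $\tau$, and take either vertex-labeled space.*

1. *If $2<\tau<3$, then $\limsup_n\mathbb P(r\le\eta)\le C\eta$ for all $\eta>0$, and every subsequential limit law of $r$ is an atomless distribution on $(0,1)$.*
2. *If $\tau>3$, then $r=O_p(n^{-1/2})$.*

*Proof.* For $\tau>3$ we have $K_2=O(n)$ and $k_1=o(\sqrt n)$, so part 2 follows from (10) and Lemma 9.

Now let $2<\tau<3$. Then $K_2=\Theta(n^{2/\alpha})$ and $K_3=\Theta(n^{3/\alpha})$, so $K_2^2/K_1=o(K_3)$.

Fix $J\ge2$. By (3) and Markov's inequality, outside an event of probability at most $CJ^{-1/\alpha}+o(1)$ we have $\sum_{j\le J}A_{2j}\ge k_2/2$. In that case

$$\sum_{i,j}A_{ij}k_ik_j\ge\tfrac12k_2^2k_J\ge cJ^{-1/\alpha}K_3,$$

and so $r\ge cJ^{-1/\alpha}-o(1)$. Taking $J^{-1/\alpha}$ of order $\eta$ proves the first assertion.

Suppose next that a subsequential limit has an atom at $x$. Along a subsequence there are then $\eta_n\to0$ for which $\mathbb P(|r-x|\le\eta_n)$ stays bounded away from zero. Choose a hub $L$ growing so slowly that $\eta_nL^4\to0$.

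Consider the double edge swap that deletes $\{L,3L\}$ and $\{2L,4L\}$ and adds $\{L,2L\}$ and $\{3L,4L\}$. Wherever it can be applied, it increases $r$ by

$$\Delta=\frac{2(k_L-k_{4L})(k_{2L}-k_{3L})}{K_3-K_2^2/K_1}\ge\frac{c\,k_L^2}{n^{3/\alpha}}.$$

In particular, $m\Delta\ge cL^{-1-3/\alpha}\ge cL^{-4}$.

Partition the space into classes connected by this swap and its inverse. Given its class, $A$ is uniform, and the values of $r$ on the class form an arithmetic progression with step $\Delta$. The class of $A$ has more than $\min(A_{L,2L},A_{3L,4L})$ members. Hence, for every $\theta>0$,

$$\mathbb P(|r-x|\le\eta_n)\le\mathbb P\big(\min(A_{L,2L},A_{3L,4L})<\theta m\big)+\frac{2\eta_n/\Delta+1}{\theta m}.$$

The last term tends to zero. By Theorem 1, the first is at most $C\theta+o(1)$. Since $\theta$ is arbitrary, this is a contradiction.

Every limit law is therefore atomless. It gives no mass to $[-1,0]$ by the first assertion, and $r\le1$ always, so it is a distribution on $(0,1)$. ∎

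## 5 Conclusions

For power-law degrees with $2<\tau<3$, the choice between stub labels and vertex labels changes the limiting behavior of a configuration model. In the vertex-labeled spaces, a hub sends almost all of its edges to vertices of comparable degree, through exponentially distributed multiplicities with the explicit means (1). The null assortativity stays positive and random, while under stub matching it tends to zero. An assortativity bounded away from zero is thus eventually significant against stub matching, but need not be significant against the vertex-labeled model. This is the kind of disagreement reported in [8], although our theorems give no rates of convergence and make no numerical prediction for that network.

Several questions remain open. We have not proved that the law of $r$ converges. That would require the joint limit of the multiplicities among vertices of bounded rank, which Theorem 1 does not cover. We have also not treated the boundary case $\tau=3$, or the transition among vertices whose degrees are of order $\sqrt n$.
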